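# A one-injection proof of the width bound for reduced binary decision diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract** Decision diagrams represent the feasible set of a discrete optimization problem as the paths of a layered graph, and their cost is governed by the width of that graph. Bergman and Cire bounded the width of a reduced binary decision diagram on $n$ variables in terms of the Lambert W function. Their proof, like the earlier proofs for automata, estimates each layer from both ends of the diagram and locates the depth at which the two estimates cross. This paper replaces those steps by one injection. A layer with $w$ nodes can be rewired in $w^w$ ways, and different rewirings represent different subsets of $\{0,1\}^n$. Hence $w^w\le 2^{2^n}$, which implies the bound of Bergman and Cire for every $n$ and every variable ordering.

**Keywords** Decision diagrams · Width · Lambert W function · Injective proofs

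## 1 Introduction

A *binary decision diagram* (BDD) stores a set of 0-1 vectors as the root-to-terminal paths of a layered graph. In optimization this set is usually the feasible set of a problem, and an exact diagram that is too wide is replaced by a relaxed or restricted one. Estimating what is lost in this replacement requires knowing how wide an exact diagram can be.

Bergman and Cire [1] address this question in their Theorem 1, which is their first contribution and which we take as their main theorem. It states that every reduced BDD $B$ on $n$ variables, under any variable ordering, has width

$$w(B)\le 2^{\kappa(n)},\qquad \kappa(n):=\frac{\mathsf W(2^{n+1}\ln 2)}{\ln 2}. \tag{1}$$

Here $\mathsf W$ is the Lambert W function, the inverse of the increasing function $x\mapsto xe^x$ on $[0,\infty)$. Their proof uses a forward estimate from the root, a backward induction from the terminal, and a calculation of the depth at which the two meet.

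A shorter route comes from earlier work of Champarnaud and Pin [3] on automata. It has three steps.

1. Counting prefixes shows that the layer at depth $k$ has at most $2^k$ nodes.
2. Counting sets of completions shows that it has at most $2^{2^{n-k}}$ nodes.
3. One finds the depth at which these estimates cross, and applies the first before that depth and the second after it.

This is the simplest earlier proof that we know. The same scheme appears in Câmpeanu and Ho [2], Kjos-Hanssen and Liu [6], and Duarte et al. [4, Lemma 1], who record the exact maximum width. The worst-case size of BDDs was studied by Liaw and Lin [7] and by Gröpl, Prömel and Srivastav [5].

The contribution of this paper is a proof of (1) that needs none of the three steps. We inject the maps from a widest layer to itself into the subsets of $\{0,1\}^n$. The depth of the layer plays no role, so there is no crossing point to find and no case distinction. The Lambert function appears simply because a set of size $w$ has $w^w$ maps to itself.

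Two ingredients are classical. Telling nodes apart by their completions is the Myhill–Nerode idea [8]. Comparing a number of devices with the number of Boolean functions goes back to Shannon [9], who used the comparison in the opposite direction to obtain lower bounds. We have not seen the rewiring argument in the literature. It yields (1) with $n-1$ in place of $n$, but this sharper bound also follows from the estimates in [3], so we claim only the proof as new.

Section 2 fixes the definitions. Section 3 recalls an example of large width and then proves the theorem. Section 4 concludes.

## 2 Fundamentals of decision diagrams

Let $\mathbb B=\{0,1\}$ and $n\ge1$. A BDD $B$ on $n$ variables is a directed graph whose nodes are partitioned into *layers* $L_1,\dots,L_{n+1}$. The first layer consists of the *root* $\mathbf r$, and the last of the *terminal* $\mathbf t$. Each arc leads from some $L_i$ to $L_{i+1}$ and carries a label in $\mathbb B$, read as the value of the $i$th variable in the chosen ordering. The *width* of $B$ is $w(B)=\max_i|L_i|$.

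As usual, every node is reachable from $\mathbf r$ and has at most one outgoing arc with each label. Both conventions are also used in the proof of (1) in [1].

For a node $u$, let $P(u)$ be the set of label sequences of the paths from $\mathbf r$ to $u$, called its *prefixes*. Let $C(u)$ be the set of label sequences of the paths from $u$ to $\mathbf t$, called its *completions*. A path with no arcs has the empty label sequence. By the two conventions, every node has a prefix, and no two nodes share a prefix.

The diagram represents the set $\mathrm{Sol}(B)=C(\mathbf r)\subseteq\mathbb B^n$, and it is *exact* for a problem if this is the feasible set. It is *reduced* if distinct nodes in the same layer have distinct sets of completions. Merging nodes with equal sets of completions turns any BDD into a reduced one representing the same set.

## 3 Width of exact BDDs

### 3.1 Lower bounds

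We first recall a standard example, the multiplexer with its data bits read first. It is used only to assess the sharpness of the upper bound.

Let $n=2^m+m$ for an integer $m\ge0$. Write a vector of $\mathbb B^n$ as $(y,z)$, where $z\in\mathbb B^m$ and the $2^m$ coordinates of $y$ are indexed by $\mathbb B^m$. Suppose that $B$ represents $\{(y,z):y_z=1\}$. Each nonzero $y$ is then a prefix of a node in $L_{2^m+1}$ whose set of completions is the support of $y$. Different vectors have different supports, so

$$w(B)\ge 2^{2^m}-1. \tag{2}$$

### 3.2 Upper bounds

The idea of the proof is to redirect the arcs entering each node $u$ of one layer to an arbitrary node $\varphi(u)$ of that layer, and then to read $\varphi$ back from the resulting set of solutions.

**Theorem 1** *Let $B$ be a reduced BDD on $n\ge1$ variables, under any variable ordering, and let $w=w(B)$. Then*

$$w^w\le 2^{2^n},\qquad\text{and hence}\qquad w\le 2^{\kappa(n-1)}<2^{\kappa(n)}.$$

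*Proof* Let $L$ be a layer with $w$ nodes. For each map $\varphi:L\to L$, put

$$S_\varphi=\bigcup_{u\in L}P(u)\times C(\varphi(u))\ \subseteq\ \mathbb B^n .$$

Given $u\in L$, fix a prefix $y$ of $u$. Since $y$ is a prefix of no other node,

$$\{z:(y,z)\in S_\varphi\}=C(\varphi(u)),$$

and since $B$ is reduced, this set determines $\varphi(u)$. Thus $S_\varphi$ determines $\varphi$. There are $w^w$ maps $\varphi$ and $2^{2^n}$ subsets of $\mathbb B^n$, so $w^w\le2^{2^n}$.

Taking logarithms gives $(\ln w)\,e^{\ln w}\le 2^n\ln2$. Applying the strictly increasing function $\mathsf W$ gives

$$\ln w\le \mathsf W(2^n\ln 2)=\kappa(n-1)\ln2<\kappa(n)\ln 2. \qquad\square$$

The bound is sharp to within one node for infinitely many $n$. Indeed, if $n=2^m+m$, then $s=2^{2^m}$ satisfies $s^s=2^{2^n}$. Therefore $s=2^{\kappa(n-1)}$, while (2) provides a reduced BDD of width at least $s-1$.

For the order of growth, the definition of $\kappa$ gives $\kappa(n)2^{\kappa(n)}=2^{n+1}$, and so $\kappa(n)\sim n$. The bound (1) is thus asymptotic to $2^{n+1}/n$, and the bound of Theorem 1 to $2^n/n$.

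Two statements that accompany (1) in [1], but are not part of that theorem, need correction. The remark that the width $2^{\kappa(n)}$ is attained is ruled out by the strict inequality in Theorem 1. The estimate $O(2^{2n/3})$ announced in the introduction of [1] does not hold for all reduced BDDs, because the width in (2) is at least $2^n/n-1$.

## 4 Conclusions

The width bound of Bergman and Cire follows, at full strength, from the fact that different rewirings of one layer of a reduced BDD represent different sets. The proof uses only the definitions, and it replaces two depth-dependent estimates and the analysis of their crossing point by a single count. The classical estimates remain the appropriate tool when the exact maximum size of each individual layer is required.
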